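# The Exact Minimax Constant of Neyman Regret in Adaptive Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential experiments that estimate an average treatment effect (ATE) by inverse probability weighting, with fixed potential outcomes arriving in an arbitrary order. Noarov et al. (2025) obtained $\widetilde O(\log T)$ Neyman regret when the outcomes are at most $C$ in magnitude and are bounded from below, per unit and on average, by a known constant $c$. We show that the minimax regret under their assumption is
$$\kappa_{\mathrm A}\log T+O(\log\log T),$$
and we give $\kappa_{\mathrm A}$ in closed form. For $C\ge1.6c$ it equals $C(C+c)^2(C-c)/(4c^2)$. The optimal constant is attained by an anytime design that knows neither $c$ nor $C$. The same design attains the exact minimax constant of a larger class with no per-unit lower bound. When $c$ and $C$ are known, a contextual version attains these constants on every group of an overlapping family $\mathcal G$, at an additive cost of $O(\log|\mathcal G|)$.

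## 1 Introduction

The precision of a randomized trial depends on how its units are divided between treatment and control. The best fixed division, the Neyman allocation, depends on outcomes that are unknown when the trial begins. If units enroll one at a time, the experimenter can learn this allocation along the way. *Neyman regret* measures the variance lost while learning it.

In the finite-population setting the outcomes form an arbitrary fixed sequence. Dai et al. (2023) introduced ClipOGD for this setting and proved $\widetilde O(\sqrt T)$ regret under moment conditions. Noarov et al. (2025) assumed in addition that outcomes are bounded and that no unit has two small potential outcomes. Their main theorem bounds the regret of their design, ClipOGD$^{\mathrm{SC}}$, by
$$O\big(h(T)^5\log T+h^{-1}(1+C/c)^2\big),$$
where the clipping function $h$ grows to infinity and the step size depends on $c$. Chen et al. (2025) later proved that $\sqrt T$ is the optimal order for regression-adjusted estimators under moment conditions. They also pointed out that a known per-unit lower bound is a nonstandard requirement. For i.i.d. outcomes, Neopane et al. (2024) obtained $\widetilde O(\log T)$ regret. The lower bound quoted by Noarov et al., due to Li et al. (2024), is $\Omega(1)$.

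**Our contributions.** Exact regret constants are known for some online games with full feedback (e.g., Abernethy et al., 2008). We know of no such result for finite-population Neyman regret, where only one outcome per unit is observed. We address two questions.

I. What is the smallest achievable Neyman regret, including its leading constant, and can it be reached without knowing the outcome bounds?

II. Can it be reached on many overlapping subpopulations at once?

**Contribution I: The exact minimax constant.** We prove matching upper and lower bounds under the assumption of Noarov et al., and also under the weaker assumption that outcomes are bounded and have nondegenerate second moments at the final time. One design with no inputs, ClipNewton, is optimal in both cases. The optimal coefficient of $\log T$ is approximately $C^2(C/c)^2/4$ for large $C/c$. For comparison, even if $c$ and $C$ are known and $h$ is frozen at $1+C/c$, the analysis of ClipOGD$^{\mathrm{SC}}$ gives a coefficient of order $C^2(C/c)^7$.

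**Contribution II: The same constant on every group.** Noarov et al. introduced multigroup Neyman regret and bounded it by $\widetilde O(\sqrt{|\mathcal G|T})$. Given $c$ and $C$, we obtain the optimal coefficient of $\log T$ on every group whose units satisfy either assumption. The number of groups enters only through an additive $O(\log|\mathcal G|)$ term.

**Organization.** Section 2 fixes the setting. Section 3 presents ClipNewton and the main result, Theorem 3.1. Section 4 treats overlapping groups. Appendices A, B and C prove the upper bounds, the lower bounds and the multigroup bound.

## 2 Preliminaries

**Setting.** Unit $t=1,2,\dots$ has fixed potential outcomes $y_t(1),y_t(0)\in\mathbb R$. We write $a_t=y_t(1)^2$ and $b_t=y_t(0)^2$.

**Adaptive design.** A design chooses $p_t\in(0,1)$ as a measurable function of past observations and, possibly, an independent random seed. It then draws $Z_t\sim\mathrm{Bernoulli}(p_t)$ and observes $Y_t=y_t(Z_t)$. The ATE, $\frac1T\sum_{t\le T}(y_t(1)-y_t(0))$, has the unbiased inverse probability weighted (IPW) estimator
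$$\hat\tau_T=\frac1T\sum_{t\le T}Y_t\Big(\frac{Z_t}{p_t}-\frac{1-Z_t}{1-p_t}\Big).$$

**Objective.** Let $f_t(p)=a_t/p+b_t/(1-p)$. Up to a term that does not depend on the design, $T^2\,\mathrm{Var}(\hat\tau_T)$ equals $\mathbb E\sum_{t\le T} f_t(p_t)$.

**Definition 2.1 (Neyman Regret; Dai et al., 2023).**
$$\mathrm{RegVar}_T=\sum_{t\le T}f_t(p_t)-\inf_{p\in(0,1)}\sum_{t\le T}f_t(p).$$

**Log-odds coordinates.** If $p=1/(1+e^\theta)$, then $f_t(p)=a_t+b_t+\ell_t(\theta)$, where
$$\ell_t(\theta)=a_te^\theta+b_te^{-\theta}.$$
Regret can therefore be computed with $\ell_t$. Put $\phi(x)=\cosh x-1\ge x^2/2$. Since $\ell_t''=\ell_t$, we have the identity
$$\ell_t(\theta)-\ell_t(\theta-\Delta)=\ell_t'(\theta)\sinh\Delta-\ell_t(\theta)\phi(\Delta).\tag{1}$$

## 3 Optimal Non-Contextual ATE Estimation

### 3.1 Adaptive Design with Minimax Neyman Regret

Fix $0<c<C$ and let $\rho=C/c$. We consider two classes of outcome sequences.

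**Assumption A (Assumption 3.1 of Noarov et al., 2025).** For every $t$,
$$a_t,b_t\le C^2,\qquad a_t+b_t\ge c^2,\qquad \frac1t\sum_{s\le t}a_s\ge c^2,\qquad\frac1t\sum_{s\le t}b_s\ge c^2.$$

**Assumption B (Lower Bounds at the Horizon Only).** We have $a_t,b_t\le C^2$ for every $t$. At the horizon $T$, both $\frac1T\sum_{t\le T}a_t$ and $\frac1T\sum_{t\le T}b_t$ are at least $c^2$.

Assumption B allows units whose outcomes are both zero, as is common with binary data.

**ClipNewton.** Our design takes clipped Newton-type steps in the log-odds. It maintains an estimate $H_t$ of the cumulative curvature and a coefficient $m_t$ that reduces the noise in the gradient estimate.

> **Algorithm 1: ClipNewton**
>
> Initialize $\theta_1=m_1=0$, $H_1=16$ and $\Theta=\infty$. Throughout, write
> $$D_t=H_t-H_t^{3/4},\qquad W_t=D_t+\tfrac12m_t^2,\qquad R_t=\min\{\Theta,\tfrac1{16}\log H_t\}.$$
> For $t=1,2,\dots$:
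>
> 1. Set $\zeta_t=\theta_t$ and $p_t=1/(1+e^{\zeta_t})$. Draw $Z_t$, observe $Y_t$, and put $s_t=2Z_t-1$.
> 2. Set $\hat h_t=Y_t^2e^{s_t\theta_t}(1+e^{s_t\zeta_t})$, $\ \xi_t=s_te^{s_t\zeta_t/2}$ and $\hat g_t=s_t\hat h_t-m_t\xi_t$.
> 3. Set $H_{t+1}=H_t+\hat h_t$ and $m_{t+1}=m_t+\hat g_t\xi_t/D_t$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-\operatorname{arsinh}(\hat g_t/W_{t+1})$ onto $[-R_{t+1},R_{t+1}]$.

The cap $\Theta$ and the separate symbol $\zeta_t$ for the sampling log-odds are needed only in Section 4.

To state the optimal constants, define
$$\psi(r)=\frac{r^2+r+r^{-1}+r^{-2}}4,\qquad k(r)=C^2\psi(r)-\frac{c^2(1+r)^2}4,\qquad\rho_0=\sqrt{\max\{1,\rho^2-1\}},$$
and set
$$\kappa_{\mathrm A}=\max\{k(\rho_0),k(\rho)\},\qquad\kappa_{\mathrm B}=C^2\psi(\rho).$$

**Theorem 3.1 (Exact Minimax Constant).** *Let $\mathrm X\in\{\mathrm A,\mathrm B\}$. There are constants $K,T_0$, depending only on $c$ and $C$, such that the following hold.*

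*(i) For every $T\ge1$ and every sequence satisfying Assumption X, ClipNewton has*
$$\mathbb E[\mathrm{RegVar}_T]\le\kappa_{\mathrm X}\log T+K.$$

*(ii) For every $T\ge T_0$ and every design, even one that knows $c$, $C$ and $T$, some fixed sequence satisfying Assumption X has*
$$\mathbb E[\mathrm{RegVar}_T]\ge\kappa_{\mathrm X}\log T-K\log\log T.$$

Part (i) is proved in Appendix A and part (ii) in Appendix B.

The function $k$ is convex, with $k(1)=C^2-c^2$ and $k(\rho)=k(1)\rho(\rho+1)/4$. If $\rho(\rho+1)\ge4$, and in particular if $C\ge1.6c$, it follows that
$$\kappa_{\mathrm A}=k(\rho)=\frac{C(C+c)^2(C-c)}{4c^2}.$$
For example, $C=2c$ gives $\kappa_{\mathrm A}=\frac98C^2$ and $\kappa_{\mathrm B}=\frac{27}{16}C^2$.

### 3.2 Guarantees for Individual Outcome Sequences

ClipNewton also adapts to sequences that are easier than the worst case. Let $P$ be a law of a pair $(a,b)$ with means $\alpha,\beta>0$. Its Neyman propensity is $p_P=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$, with log-odds $\theta_P=\frac12\log(\beta/\alpha)$. Define
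$$\kappa(P)=\frac{\sqrt{\alpha\beta}}4\left(\frac{\mathrm{Var}_P(a)}{\alpha^2p_P}+\frac{\mathrm{Var}_P(b)}{\beta^2(1-p_P)}\right).$$
Informally, $\kappa(P)/t$ is the excess loss of a plug-in allocation computed from $t$ i.i.d. units sampled at propensity $p_P$. Let $P_t$ be the empirical law of $(a_1,b_1),\dots,(a_t,b_t)$.

**Theorem 3.2 (Sequence-Dependent Bounds).** *Suppose $a_t,b_t\le C^2$ for all $t$. ClipNewton satisfies the following.*

*(i) For every $p\in(0,1)$ and every $T$,*
$$\mathbb E\sum_{t\le T}\big(f_t(p_t)-f_t(p)\big)\le C^2\psi\Big(\frac{1-p}p\Big)\log T+K(C,p),$$
*where $K(C,\cdot)$ is bounded on compact subsets of $(0,1)$.*

*(ii) If both means of each of $P_1,\dots,P_T$ are at least $c^2$, then*
$$\mathbb E[\mathrm{RegVar}_T]\le\max_{P\in\mathrm{conv}(P_1,\dots,P_T)}\kappa(P)\cdot\log T+K(c,C).$$

*(iii) If the means and variances of $P_t$ converge to those of a law $P$ with positive means, then $\limsup_{T\to\infty}\mathbb E[\mathrm{RegVar}_T]/\log T\le\kappa(P)$.*

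The constant $\kappa_{\mathrm A}$ comes from part (ii) and the next lemma.

**Lemma 3.3 (Hardest Law).** *If $P$ is supported on $\{(a,b)\in[0,C^2]^2:a+b\ge c^2\}$ and both of its means are at least $c^2$, then $\kappa(P)\le\kappa_{\mathrm A}$.*

### 3.3 Technical Overview

Several ingredients come from earlier work. Expanding clipping intervals are due to Dai et al. (2023), and Chen et al. (2025) used a sigmoidal change of variables for Neyman allocation. Step sizes inverse to cumulative curvature go back to Hazan et al. (2007) and Bartlett et al. (2007). Subtracting the mean-zero term $m_t\xi_t$ is the augmentation idea of Robins et al. (1994), applied here only to the gradient. The update of $m_t$ is the Widrow–Hoff rule, which we analyze as Cesa-Bianchi et al. (1996) do.

**Challenges and solutions.** Gradient noise is incurred at the current propensity, which may wander on an arbitrary sequence. A sharp bound must charge that noise at the comparator instead. The deficit $H_t^{3/4}$ in $D_t$ makes each step slightly too long. This costs $O(1)$ in total and produces a negative term that pays for the change of evaluation point. The same term lets us shift the comparator by about $\lambda/(2H_t)$ in the analysis, for any fixed $\lambda$. The number $\lambda$ acts as a Lagrange multiplier for the optimality of the comparator. The minimax theorem then reduces the worst sequence to the worst single law.

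For the lower bound we use the van Trees inequality, as is common for logarithmic regret (e.g., Keskin and Zeevi, 2014). Two points need care. A design can gain information by sampling away from the Neyman allocation, and every random sequence we construct must satisfy the deterministic assumption.

## 4 Optimal Multigroup ATE Estimation

**The contextual setting.** Each unit now has a fixed covariate $x_t$, revealed before assignment. Let $\mathcal G$ be a finite family of subsets of the covariate space. Following Noarov et al. (2025), let $\mathrm{RegVar}_T(G)$ be the Neyman regret computed over the $T_G$ units $t\le T$ with $x_t\in G$.

We keep their architecture, in which one learner per group is combined by a sleeping-experts rule. For that rule we use the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Curvature cancels its second-order error, as in van Erven and Koolen (2016). The curvature left over pays for running each learner on data sampled at the combined propensity, and this is what preserves the exact constant.

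> **Algorithm 2: Multigroup ClipNewton**
>
> Given $c,C$, set $\Theta=1+\log\rho$ and $\nu=e^{-4\Theta}/(8C^2)$. Give each $G\in\mathcal G$ a weight $w_G=1$ and a copy of Algorithm 1 with cap $\Theta$ and $H_1=e^{16\Theta}$. For $t=1,2,\dots$:
>
> 1. Let $\zeta_t$ be the $w$-weighted average of the iterates $\theta_{t,G}$ of the groups containing $x_t$, or $0$ if there are none.
> 2. Sample with $p_t=1/(1+e^{\zeta_t})$. Put $s_t=2Z_t-1$ and $\tilde g_t=s_tY_t^2e^{s_t\zeta_t}(1+e^{s_t\zeta_t})$.
> 3. For each $G\ni x_t$, multiply $w_G$ by $1+\nu\tilde g_t(\zeta_t-\theta_{t,G})$, and run steps 2–4 of its copy with this $\zeta_t$.

**Theorem 4.1 (Guarantees for Algorithm 2).** *Let $\mathrm X\in\{\mathrm A,\mathrm B\}$. For every $T$ and every $G\in\mathcal G$ whose $T_G\ge1$ units, in order of arrival, satisfy Assumption X,*
$$\mathbb E[\mathrm{RegVar}_T(G)]\le\kappa_{\mathrm X}\log T_G+8e^4C^2\rho^4\log|\mathcal G|+K(c,C).$$

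The proof is in Appendix C. By Theorem 3.1(ii), the coefficient $\kappa_{\mathrm X}$ cannot be lowered even for a single group.

## 5 Conclusion

We determined the leading constant of the minimax Neyman regret of IPW estimation for two classes of bounded, fixed outcomes. One anytime design attains both constants without knowing the outcome bounds. We have not optimized the additive constants, which are large, or evaluated the designs empirically. The $O(\log\log T)$ gap between our bounds remains open.

## Appendix A. Non-Contextual Setting: Upper Bounds

### A.1 Neyman Regret Analysis for ClipNewton

In this subsection $\zeta_t$ may be any point of $[-R_t,R_t]$ chosen before $Z_t$ is drawn. Let $\mathbb E_t$ denote expectation given everything before that draw, and put $h_t=\ell_t(\theta_t)$. Since $1/p_t=1+e^{\zeta_t}$ and $1/(1-p_t)=1+e^{-\zeta_t}$,
$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\xi_t^2=1,\qquad\mathbb E_t\hat h_t=h_t,\qquad\mathbb E_t\hat g_t=\ell_t'(\theta_t).$$
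For fixed $m$ we also have $\mathbb E_t(s_t\hat h_t-m\xi_t)^2=v_t(\theta_t,\zeta_t,m)$, where
$$v_t(\theta,\zeta,m)=a_t^2e^{2\theta}(1+e^\zeta)+b_t^2e^{-2\theta}(1+e^{-\zeta})-2m\big(a_te^{\theta+\zeta/2}+b_te^{-\theta-\zeta/2}\big)+m^2.$$

**Lemma A.1 (General Regret Bound).** *Suppose $16\le H_1\le M$ and $a_t,b_t\le M$ for all $t$. Let $\theta^*,m,\lambda\in[-M,M]$ and $\kappa\in[0,M]$ be fixed numbers with $|\theta^*|+1\le\Theta$. Define*
$$\Gamma_t=v_t(\theta^*,\theta^*,m)-\lambda\ell_t'(\theta^*)-2\kappa\ell_t(\theta^*),$$
*and suppose $\sum_{t\le n}\Gamma_t\le M$ for every $n\le T$. Then*
$$\mathcal R:=\mathbb E\sum_{t\le T}\big(\ell_t(\theta_t)-\ell_t(\theta^*)\big)\le\kappa\log T+K+\frac QM,$$
*where $Q=\mathbb E\sum_{t\le T}(a_t+b_t)(\zeta_t-\theta_t)^2$ and $K$ depends only on $M$.*

We prove the lemma through five claims. In them, $K$ depends only on $M$ and may change from line to line. We repeatedly use
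$$e^{|\theta_t|},\,e^{|\zeta_t|},\,\xi_t^2\le H_t^{1/16}\le H_t/4,\qquad H_t/2\le D_t\le D_{t+1}\le W_{t+1}.$$

**Claim 1 (Learning the Control Variate).** *For every $t$ and every real $\mu$,*
$$\frac{\hat g_t^2}{D_t}\le(m_t-\mu)^2-(m_{t+1}-\mu)^2+\frac{(s_t\hat h_t-\mu\xi_t)^2}{D_t-\xi_t^2}.$$

*Proof.* Put $u=s_t\hat h_t-\mu\xi_t$, so that $(m_t-\mu)\xi_t=u-\hat g_t$. The update gives
$$D_t\big[(m_t-\mu)^2-(m_{t+1}-\mu)^2\big]=\hat g_t^2+\big(1-\xi_t^2/D_t\big)\hat g_t^2-2u\hat g_t.$$
The last two terms sum to at least $-u^2/(1-\xi_t^2/D_t)$. ∎

**Claim 2 (Size Bounds).** *On every sample path:*

*(a) $0\le\hat h_t\le2MH_t^{1/8}$ and $a_t+b_t\le H_t^{1/16}h_t$.*

*(b) $m_t^2\le8MH_t$, $\ W_{t+1}\le KH_t$ and $|\theta_{t+1}-\theta_t|\le KH_t^{-15/32}$.*

*(c) $\sum_{t\le T}\hat h_tH_t^{-5/4}\le K$ and $\sum_{t\le T}\hat h_t/H_t\le\log H_{T+1}+K$.*

*Proof.* Part (a) follows from the clipping, and it implies $H_{t+1}\le KH_t$.

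Claim 1 with $\mu=0$ gives $m_{t+1}^2-m_t^2\le4\hat h_t^2/H_t\le8M\hat h_t$. Summing proves the first two bounds in (b). Hence $|\hat g_t|\le KH_t^{17/32}$. Since $\theta_t\in[-R_{t+1},R_{t+1}]$, we get $|\theta_{t+1}-\theta_t|\le|\hat g_t|/W_{t+1}\le KH_t^{-15/32}$.

For (c), sum the inequalities $\hat h_tH_t^{-5/4}\le K\int_{H_t}^{H_{t+1}}x^{-5/4}dx$ and
$$\frac{\hat h_t}{H_t}=\frac{\hat h_t}{H_{t+1}}+\frac{\hat h_t^2}{H_tH_{t+1}}\le\log\frac{H_{t+1}}{H_t}+K\hat h_tH_t^{-5/4}.\qquad∎$$

In particular, all random variables below are bounded for fixed $T$.

Choose $H_*\ge e^{16(M+1)}$, depending only on $M$, so large that
$$\tfrac34(H+x)^{-1/4}-x/H\ge\tfrac12H^{-1/4}\quad\text{whenever }H\ge H_*\text{ and }0\le x\le2MH^{1/8}.\tag{2}$$
Call round $t$ *late* if $H_t\ge H_*$. This event is determined before $Z_t$ is drawn, and every round after a late round is late. For late $t$ define
$$\eta_t=\frac1{2H_t-4H_t^{3/4}},\qquad\vartheta_t=\theta^*-\lambda\eta_t,\qquad\Delta_t=\theta_t-\vartheta_t,$$
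$$\Psi_t=W_t\phi(\Delta_t)+\tfrac12(m_t-m)^2,\qquad\varepsilon_t=H_t^{-3/4}|\Delta_t|+H_t^{-5/4}.$$
As $H_*\ge256$, elementary estimates give
$$\frac1{2(D_t-\xi_t^2)}\le\eta_t\le\frac1{2H_t}+2H_t^{-5/4}\le\frac1{H_t},\qquad0\le\eta_t-\eta_{t+1}\le\frac{2\hat h_t}{H_t^2}.\tag{3}$$
Also $|\vartheta_t|\le|\theta^*|+1\le R_t$.

**Claim 3 (Pathwise Step).** *For late $t$,*
$$\hat g_t\sinh\Delta_t-\hat h_t\phi(\Delta_t)\le\Psi_t-\Psi_{t+1}+\eta_t(s_t\hat h_t-m\xi_t)^2+\hat h_t\big(K\varepsilon_t-\tfrac14H_t^{-1/4}\Delta_t^2\big).$$

*Proof.* Let $\delta=\operatorname{arsinh}(\hat g_t/W_{t+1})$, so that $\phi(\delta)\le\hat g_t^2/(2W_{t+1}^2)$. Projection does not increase the distance to $\vartheta_t$, and
$$\phi(\Delta_t-\delta)=\phi(\Delta_t)-\sinh\delta\sinh\Delta_t+\phi(\delta)\big(1+\phi(\Delta_t)\big).$$
Using $W_{t+1}\ge D_t$, we obtain
$$W_{t+1}\phi(\theta_{t+1}-\vartheta_t)\le\Big(W_{t+1}+\frac{\hat g_t^2}{2D_t}\Big)\phi(\Delta_t)-\hat g_t\sinh\Delta_t+\frac{\hat g_t^2}{2D_t}.\tag{4}$$

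Claim 1 with $\mu=0$, together with (3) and then (2), bounds the coefficient of $\phi(\Delta_t)$:
$$W_{t+1}+\frac{\hat g_t^2}{2D_t}\le W_t+\hat h_t-\big(H_{t+1}^{3/4}-H_t^{3/4}\big)+\frac{\hat h_t^2}{H_t}\le W_t+\hat h_t-\tfrac12\hat h_tH_t^{-1/4}.\tag{5}$$
Claim 1 with $\mu=m$ bounds the last term of (4):
$$\frac{\hat g_t^2}{2D_t}\le\tfrac12(m_t-m)^2-\tfrac12(m_{t+1}-m)^2+\eta_t(s_t\hat h_t-m\xi_t)^2.\tag{6}$$

It remains to replace $\vartheta_t$ by $\vartheta_{t+1}$ on the left of (4). Let $x$ lie between $\theta_{t+1}-\vartheta_t$ and $\Delta_{t+1}$. Then $|x|\le2R_{t+1}$, so $\cosh x\le KH_t^{1/8}$. Claim 2(b) and (3) give $|x|\le|\Delta_t|+KH_t^{-15/32}$ and $W_{t+1}|\vartheta_{t+1}-\vartheta_t|\le K\hat h_t/H_t$. Since $|\phi'(x)|\le|x|\cosh x$, the mean value theorem yields
$$W_{t+1}\big[\phi(\Delta_{t+1})-\phi(\theta_{t+1}-\vartheta_t)\big]\le K\hat h_tH_t^{-7/8}\big(|\Delta_t|+H_t^{-15/32}\big)\le K\hat h_t\varepsilon_t.\tag{7}$$
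Combine (4)–(7) and use $\phi(\Delta_t)\ge\Delta_t^2/2$. ∎

**Claim 4 (Expected Step).** *For late $t$,*
$$\ell_t(\theta_t)-\ell_t(\theta^*)\le\Psi_t-\mathbb E_t\Psi_{t+1}+\eta_t\Gamma_t+\frac{\kappa h_t}{H_t}+Kh_tH_t^{-5/4}+\frac{(a_t+b_t)(\zeta_t-\theta_t)^2}{2M}.$$

*Proof.* Apply $\mathbb E_t$ to Claim 3. By (1),
$$\ell_t(\theta_t)-\ell_t(\vartheta_t)\le\Psi_t-\mathbb E_t\Psi_{t+1}+\eta_tv_t(\theta_t,\zeta_t,m)+h_t\big(K\varepsilon_t-\tfrac14H_t^{-1/4}\Delta_t^2\big).$$
We now make three comparisons with $\theta^*$. They use Claim 2(a), (3), and the bound $H_t^{-3/4}|\theta_t-\theta^*|\le K\varepsilon_t$.

First, on $[-R_t,R_t]^2$ the partial derivatives of $v_t$ in $\theta$ and $\zeta$ are at most $K(a_t+b_t)H_t^{3/16}$ in absolute value. Therefore
$$\begin{aligned}\eta_t\big[v_t(\theta_t,\zeta_t,m)-v_t(\theta^*,\theta^*,m)\big]&\le K(a_t+b_t)H_t^{-13/16}\big(|\theta_t-\theta^*|+|\zeta_t-\theta_t|\big)\\&\le Kh_t\varepsilon_t+\frac{(a_t+b_t)(\zeta_t-\theta_t)^2}{2M}.\end{aligned}$$
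The last step uses the AM–GM inequality and $(a_t+b_t)H_t^{-13/8}\le h_tH_t^{-5/4}$.

Second, Taylor's theorem gives
$$\ell_t(\vartheta_t)-\ell_t(\theta^*)\le-\lambda\eta_t\ell_t'(\theta^*)+K(a_t+b_t)\eta_t^2\le-\lambda\eta_t\ell_t'(\theta^*)+Kh_t\varepsilon_t.$$

Third, $|\ell_t'|\le H_t^{1/8}h_t$ on $[-R_t,R_t]$, so
$$2\kappa\eta_t\ell_t(\theta^*)\le2\kappa\eta_th_t\big(1+H_t^{1/8}|\theta_t-\theta^*|\big)\le\frac{\kappa h_t}{H_t}+Kh_t\varepsilon_t.$$

Add these inequalities and use the definition of $\Gamma_t$. Finally, maximizing a quadratic in $|\Delta_t|$ shows that
$$K\varepsilon_t-\tfrac14H_t^{-1/4}\Delta_t^2\le(K+K^2)H_t^{-5/4}.\qquad∎$$

**Claim 5 (Summation).** $\ \mathcal R\le\kappa\,\mathbb E\log H_{T+1}+K+Q/(2M)$.

*Proof.* Let $\tau$ be the first late round, or $T+1$ if no round $t\le T$ is late. Claim 2 gives $H_\tau\le K$, and also $\Psi_\tau\le K$ when $\tau\le T$. Since $\ell_t\ge0$, the rounds before $\tau$ contribute to $\mathcal R$ at most
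$$\mathbb E\sum_{t<\tau}h_t=\mathbb E[H_\tau-H_1]\le K.\tag{8}$$

Sum Claim 4 over the late rounds and take expectations. The potential terms telescope to at most $K$, because $\Psi_t\ge0$. In expectation we may replace $h_t$ by $\hat h_t$. Claim 2(c) then bounds the two terms containing $h_t$ by $\kappa\,\mathbb E\log H_{T+1}+K$.

It remains to bound $\sum\eta_t\Gamma_t$. Since $v_t\ge0$, for $t<\tau$ we have $-\Gamma_t\le K(a_t+b_t)\le Kh_t$. The hypothesis of the lemma thus gives, for $\tau\le n\le T$,
$$\sum_{t=\tau}^n\Gamma_t\le M+K\sum_{t<\tau}h_t.$$
The weights $\eta_t$ are nonincreasing and lie in $(0,1]$. Summation by parts gives the same upper bound for $\sum_{t=\tau}^T\eta_t\Gamma_t$ on every path. Its expectation is at most $K$ by (8). ∎

*Proof of Lemma A.1.* We may assume $\mathcal R>0$. For a constant $K_1\ge2M$ depending only on $M$,
$$\mathbb EH_{T+1}=H_1+\sum_{t\le T}\ell_t(\theta^*)+\mathcal R\le K_1T+\mathcal R.$$
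Jensen's inequality gives $\kappa\,\mathbb E\log H_{T+1}\le\kappa\log(K_1T)+\mathcal R/(2T)$. Substituting in Claim 5 and rearranging,
$$\mathcal R\le\Big(1+\frac1T\Big)\Big(\kappa\log(K_1T)+K+\frac Q{2M}\Big).$$
This proves the lemma, because $(\log T)/T$ is bounded. ∎

### A.2 Proof of Theorem 3.2

For Algorithm 1 we have $Q=0$. In each part it suffices to find $m,\lambda,\kappa$ satisfying the hypothesis of Lemma A.1.

**Part (i).** Put $r=e^{\theta^*}=(1-p)/p$ and $m=0$. Then
$$v_t(\theta^*,\theta^*,0)\le C^2\big[(r+r^2)\,a_tr+(r^{-1}+r^{-2})\,b_t/r\big].$$
At $\theta^*$ we have $a_tr=(\ell_t+\ell_t')/2$ and $b_t/r=(\ell_t-\ell_t')/2$. So $\Gamma_t\le0$ for every $t$ if we take
$$\kappa=C^2\psi(r),\qquad\lambda=\tfrac12C^2(r+r^2-r^{-1}-r^{-2}).$$
A single $M$ works for all $p$ in a compact subset of $(0,1)$.

**Part (ii).** Write $v,\ell$ for the functions $v_t,\ell_t$ of a generic pair $(a,b)$. For a law $P$ with means $\alpha,\beta>0$, put $m_P=2\sqrt{\alpha\beta}\cosh(\theta_P/2)$. We have $\alpha e^{\theta_P}=\beta e^{-\theta_P}=\sqrt{\alpha\beta}$ and $m_P^2=\alpha\beta\big(\frac1{p_P}+\frac1{1-p_P}\big)$. Hence
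$$\mathbb E_Pv(\theta_P,\theta_P,m_P)=\alpha\beta\Big(\frac{\mathbb E_Pa^2}{\alpha^2p_P}+\frac{\mathbb E_Pb^2}{\beta^2(1-p_P)}\Big)-m_P^2=2\kappa(P)\,\mathbb E_P\ell(\theta_P).\tag{9}$$

Let $\mathcal P=\mathrm{conv}(P_1,\dots,P_T)$ and $\kappa=\max_{P\in\mathcal P}\kappa(P)$. Let $\theta^*=\theta_{P_T}$, which is the best log-odds in hindsight. Define
$$F_P(\theta,m)=\mathbb E_P[v(\theta,\theta,m)-2\kappa\ell(\theta)].$$
Every $P\in\mathcal P$ has means in $[c^2,C^2]$. Thus $|\theta_P|\le\log\rho$, and $\kappa$ and $m_P$ are bounded in terms of $c,C$. Moreover, $F_P(\cdot,m_P)$ is Lipschitz on $[-\log\rho,\log\rho]$ with a constant depending only on $c,C$. By (9), $F_P(\theta_P,m_P)\le0$. Also
$$|\mathbb E_P\ell'(\theta^*)|=2\sqrt{\alpha\beta}\,|\sinh(\theta^*-\theta_P)|\ge2c^2|\theta^*-\theta_P|.$$
For a sufficiently large $M=M(c,C)$, it follows that $F_P(\theta^*,m_P)\le M|\mathbb E_P\ell'(\theta^*)|$ on $\mathcal P$. Therefore
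$$\max_{P\in\mathcal P}\ \min_{|m|,|\lambda|\le M}\big\{F_P(\theta^*,m)-\lambda\,\mathbb E_P\ell'(\theta^*)\big\}\le0.$$

The expression in braces is continuous, linear in $P$ and convex in $(m,\lambda)$. Both domains are compact and convex. By the minimax theorem, a single pair $(m,\lambda)$ makes it nonpositive for all $P\in\mathcal P$. Taking $P=P_n$ gives $\sum_{t\le n}\Gamma_t\le0$ for every $n\le T$.

**Part (iii).** Fix $\epsilon>0$. For large $T$ take $\theta^*=\theta_{P_T}$, $m=m_P$, $\lambda=0$ and $\kappa=\kappa(P)+\epsilon$. The average $\frac1n\sum_{t\le n}\Gamma_t$ is a continuous function of $\theta^*$ and of the means and variances of $P_n$. By (9), it tends to $-4\epsilon\sqrt{\alpha\beta}$ as $n,T\to\infty$. It is therefore negative for all $n,T\ge n_1$, for some $n_1$. The partial sums with $n<n_1$ are bounded uniformly in $T\ge n_1$. So Lemma A.1 applies with $M$ independent of $T$. Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

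### A.3 Proof of Lemma 3.3 and of Theorem 3.1(i)

*Proof of Lemma 3.3.* Rescale so that $C=1$, and put $\gamma=c^2$. By symmetry assume $r=\sqrt{\beta/\alpha}\ge1$. Then
$$4\kappa(P)=\frac{1+r}\alpha\big[r\,\mathrm{Var}(a)+r^{-4}\,\mathrm{Var}(b)\big].$$
We have $\mathrm{Var}(a)=\alpha(1-\alpha)-\mathbb E[a(1-a)]$, and likewise for $b$. On the support of $P$,
$$a(1-a)+b(1-b)\ge\gamma(1-a-b)_+,$$
because the left side is nonnegative and is at least $(a+b)(1-a-b)$. Write $z=\alpha+\beta=\alpha(1+r^2)$. Using $r\ge r^{-4}$ and Jensen's inequality, we get
$$4\kappa(P)\le U:=4\psi(r)-\alpha(1+r)^2-\frac{\gamma(1+r)}{\alpha r^4}(1-z)_+.$$
We maximize $U$ over $r\ge1$ and $\gamma\le\alpha\le r^{-2}$.

If $z>1$, decrease $\alpha$ at fixed $r$ until $z=1$ or $\alpha=\gamma$. This does not decrease $U$. If $z\le1$, then
$$U=4\psi(r)-z\frac{(1+r)^2}{1+r^2}-\gamma\,\frac{1-z}z\cdot\frac{(1+r)(1+r^2)}{r^4}.$$
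At fixed $z$, each of the three signed terms is nondecreasing in $r\ge1$. We may therefore increase $r$ at fixed $z$ until $\alpha=\gamma$, and the constraint $\alpha r^2\le1$ is preserved. So it suffices to consider $\alpha=\gamma$ and $1\le r\le\rho$.

If $\rho_0>1$, then $2\gamma<1$, and $z<1$ for $1\le r<\rho_0$. On that interval $U=4k(r)-(r^{-3}+r^{-4})(1-z)$, so
$$\frac{dU}{dr}\ge2r+1-r^{-2}-2r^{-3}-2\gamma\big(1+r-r^{-2}-r^{-3}\big)\ge r-r^{-3}\ge0.$$
Hence we may assume $r\in[\rho_0,\rho]$. There $z\ge1$ and $U=4k(r)$. Convexity of $k$ gives $U\le4\kappa_{\mathrm A}$. ∎

*Proof of Theorem 3.1(i).* Under Assumption A, every law in $\mathrm{conv}(P_1,\dots,P_T)$ satisfies the hypotheses of Lemma 3.3, so Theorem 3.2(ii) gives the bound. Under Assumption B, the best fixed odds $(1-p)/p$ lie in $[1/\rho,\rho]$. On this interval $\psi\le\psi(\rho)$, so Theorem 3.2(i) gives the bound. ∎

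## Appendix B. Lower Bounds: Proof of Theorem 3.1(ii)

Rescale so that $C=1$, and put $\gamma=c^2$, $L=\log T$ and $w=L^{-2}$. Here $K$ and the constants in $O(\cdot)$ depend only on $c$, and $T$ is sufficiently large in terms of $c$. Fix a design and let $\zeta_t=\log((1-p_t)/p_t)$.

We will draw a sequence $(a_t,b_t)$ at random, independently of the design's randomness, so that it always satisfies the relevant assumption. The outcomes are $\sqrt{a_t}$ and $\sqrt{b_t}$. It suffices to bound the average regret from below, since some fixed sequence does at least as badly as the average.

**Fact (van Trees Inequality; Gill and Levit, 1995).** Let $\omega$ have a smooth density on a compact interval that vanishes at the endpoints and has finite Fisher information $J$. Suppose that, given $\omega$, the data take values in a fixed finite set, with positive probabilities smooth in $\omega$ and Fisher information $I(\omega)$. Then every estimator satisfies
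$$\mathbb E(\hat\omega-\omega)^2\ge\frac1{J+\mathbb EI(\omega)}.$$

The inequality extends to designs with an independent seed, by conditioning on the seed and applying Jensen's inequality.

### B.1 A Least Favorable Family

Take $0<\alpha_0\le\beta_0\le1$ such that
$$r:=\sqrt{\beta_0/\alpha_0}\le\rho,\qquad\sigma:=\sqrt{\alpha_0\beta_0}\ge1/L,\qquad\alpha_0\le(1+\gamma)/2.\tag{10}$$
Define
$$u_1=r(1+r)(1-\alpha_0),\qquad u_0=r^{-1}(1+r^{-1})(1-\beta_0),$$
$$\kappa^\circ=\frac{u_0+u_1}4=\psi(r)-\frac{\alpha_0(1+r)^2}4,\qquad d_i=\frac{u_i}{2\kappa^\circ}.$$
Then $1/K\le\kappa^\circ\le K$ and $d_0+d_1=2$.

Draw $\omega\in[-w,w]$ with density $w^{-1}\cos^2(\pi\omega/(2w))$, whose Fisher information is $\pi^2L^4$. Put
$$\alpha_\omega=\alpha_0e^{-d_1\omega},\qquad\beta_\omega=\beta_0e^{d_0\omega},\qquad\theta_\omega=\tfrac12\log(\beta_\omega/\alpha_\omega)=\log r+\omega.$$
We have $d_1\le K(1-\alpha_0)$ and $d_0\le K(1-\beta_0)$. So each of $\alpha_\omega$, $1-\alpha_\omega$, $\beta_\omega$, $1-\beta_\omega$ equals its value at $\omega=0$ times $1+O(w)$.

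A *random unit* has $a_t\sim\mathrm{Bernoulli}(\alpha_\omega)$ and $b_t\sim\mathrm{Bernoulli}(\beta_\omega)$, coupled in any way. Random units are independent given $\omega$. Let $e_t=\min\{1,(\zeta_t-\theta_\omega)^2\}$. Conditionally on $\omega$, $\zeta_t$ and all earlier units, the expected regret of a random unit against $\theta_\omega$ is
$$2\sqrt{\alpha_\omega\beta_\omega}\,\phi(\zeta_t-\theta_\omega)\ge(1-w)\,\sigma e_t.\tag{11}$$

**Claim 6 (Cost of Learning).** *Suppose that a block of $n\ge T/(2L)$ random units follows a fixed, possibly empty, initial block. Then $S:=\sigma\sum\mathbb Ee_t$, summed over the random units, is at least $\kappa^\circ L-K\log L$.*

*Proof.* Number the random units $1,\dots,n$. The Fisher informations of a treated and of a control observation are
$$I_1=\frac{d_1^2\alpha_\omega}{1-\alpha_\omega}\le(1+Kw)\frac{\sigma(1+r)u_1}{(2\kappa^\circ)^2},\qquad I_0=\frac{d_0^2\beta_\omega}{1-\beta_\omega}\le(1+Kw)\frac{\sigma(1+r^{-1})u_0}{(2\kappa^\circ)^2}.$$
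If $\beta_0=1$, the control outcome is constant and we read $I_0=0$. Both informations are at most $K\sigma$. At $p^\circ=1/(1+r)$ they satisfy
$$p^\circ I_1+(1-p^\circ)I_0\le(1+Kw)\sigma/\kappa^\circ.$$
Moreover, $|p_t-p^\circ|\le w+\sqrt{e_t}\le w+1/L+Le_t$. With $j=1/\kappa^\circ+K/L$, this gives
$$p_tI_1+(1-p_t)I_0\le\sigma j+KL\sigma e_t.$$

The assignment rule does not depend on $\omega$, so the score of the observed history is the sum of the scores of the observed outcomes. These are martingale differences, so their second moments add. The history before unit $t$ therefore has average Fisher information at most $\sigma jt+KLS$.

If $S\ge\kappa^\circ L$ we are done, so assume otherwise. Estimate $\omega$ by projecting $\zeta_t-\log r$ onto $[-w,w]$. The squared error of this estimate is at most $e_t$. The van Trees inequality gives $\mathbb Ee_t\ge1/(\sigma jt+KL^4)$. Since $\sigma n\ge T/(2L^2)$, comparison with an integral yields
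$$S\ge\frac1j\log\frac{\sigma j(n+1)+KL^4}{\sigma j+KL^4}\ge\frac{L-6\log L-K}j\ge\kappa^\circ L-K\log L.\qquad∎$$

### B.2 Sequences Satisfying Assumption B

Choose $\alpha_0,\beta_0$ so that $\sigma=1/L$ and $r=\rho e^{-2/L}$. Then (10) holds and $\kappa^\circ=\kappa_{\mathrm B}+O(1/L)$. Let the first $\lfloor T/L\rfloor$ units be random units, and give every later unit $(a_t,b_t)=(e^{-2\theta_\omega},1)$.

All entries lie in $[0,1]$. The two averages at time $T$ are at least $(1-1/L)\gamma e^{4/L-2w}$ and $1-1/L$. Both are at least $\gamma$, so Assumption B holds.

The loss of each later unit is minimized at $\theta_\omega$, so these units have nonnegative regret against $\theta_\omega$. The Neyman regret is at least the regret against $\theta_\omega$. By (11) and Claim 6, its average is at least $\kappa_{\mathrm B}L-K\log L$.

### B.3 Sequences Satisfying Assumption A

Choose $r_*\in\{\rho_0,\rho\}$ with $k(r_*)=\kappa_{\mathrm A}$, and set
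$$\alpha_0=\gamma+2/L,\qquad\beta_0=\min\{1,\gamma r_*^2+2/L\}.$$
Then (10) holds, $r=r_*+O(1/L)$, and $\kappa^\circ=\kappa_{\mathrm A}+O(1/L)$. Since $\gamma(1+r_*^2)\ge1$ and $\gamma r_*^2\le1$, for all $|\omega|\le w$ we have
$$\alpha_\omega,\beta_\omega\ge\gamma+1/L,\qquad\alpha_\omega+\beta_\omega\ge1.$$
The second inequality lets us couple the two Bernoulli variables so that $a_t+b_t\ge1$ always.

Start with $n_0=\lceil L^3\rceil$ units equal to $(\alpha_0,\beta_0)$, followed by $T-n_0$ random units. Call $\sum_{s\le t}(a_s-\gamma)$ and $\sum_{s\le t}(b_s-\gamma)$ the *slacks* at time $t$. If a slack is below $1$ just before some random unit, *repair* the sequence by replacing that unit and all later ones with $(\alpha_0,\beta_0)$. Units after time $T$ also equal $(\alpha_0,\beta_0)$. One unit lowers a slack by less than $1$, so the slacks never become negative. The resulting sequence always satisfies Assumption A.

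Both slacks are at least $2L^2$ at time $n_0$. A repair after $i\ge1$ random units thus requires one of the two Bernoulli sums to fall at least $L^2+i/L$ below its mean. By Hoeffding's inequality, each such event has probability at most
$$\exp\big(-2(L^2+i/L)^2/i\big)\le e^{-8L}.$$
So a repair occurs with probability at most $2T^{-7}$.

A unit equal to $(\alpha_0,\beta_0)$ has regret at least $-2\sigma\phi(\omega)\ge-2w^2$ against $\theta_\omega$, whatever the design does. The initial and replaced units therefore contribute at least $-2w^2(n_0+2T^{-6})\ge-1$ in expectation.

Whether a random unit is replaced depends only on earlier units, so (11) applies to the retained ones. Couple the runs of the design on the repaired and unrepaired sequences so that they agree until the repair. Let $S$ refer to the unrepaired run. Since $\sigma e_t\le1$, the retained units contribute at least $(1-w)(S-2T^{-6})$. By Claim 6, the average Neyman regret is at least $\kappa_{\mathrm A}L-K\log L$. ∎

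## Appendix C. Multigroup Adaptive Design: Proof of Theorem 4.1

Every copy has $R_t=\Theta$ at all times. Hence all iterates, and their weighted average $\zeta_t$, lie in $[-\Theta,\Theta]$. Direct computation gives
$$\mathbb E_t\tilde g_t=\ell_t'(\zeta_t),\qquad|\tilde g_t|\le2C^2e^{2\Theta},\qquad\mathbb E_t\tilde g_t^2\le2C^2e^{3\Theta}(a_t+b_t).$$
Put $z_{t,G}=\nu\tilde g_t(\zeta_t-\theta_{t,G})$. Then $|z_{t,G}|\le\Theta e^{-2\Theta}/2\le1/2$, so the weights stay positive. The definition of $\zeta_t$ gives $\sum_{G\ni x_t}w_Gz_{t,G}=0$, so the total weight always equals $|\mathcal G|$.

Fix $G$. All sums below run over the units $t\le T$ with $x_t\in G$. Let
$$Q_G=\mathbb E\sum(a_t+b_t)(\zeta_t-\theta_{t,G})^2.$$
The final weight of $G$ is at most $|\mathcal G|$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence $\sum(z_{t,G}-z_{t,G}^2)\le\log|\mathcal G|$. Taking expectations and dividing by $\nu$,
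$$\mathbb E\sum\ell_t'(\zeta_t)(\zeta_t-\theta_{t,G})\le\nu^{-1}\log|\mathcal G|+\tfrac14e^{-\Theta}Q_G.$$
Since $\ell_t''\ge e^{-\Theta}(a_t+b_t)$ on $[-\Theta,\Theta]$, this implies
$$\mathbb E\sum\big(\ell_t(\zeta_t)-\ell_t(\theta_{t,G})\big)\le\nu^{-1}\log|\mathcal G|-\tfrac14e^{-\Theta}Q_G.\tag{12}$$

Let $\theta^*$ be the best fixed log-odds on $G$. Either assumption gives $|\theta^*|+1\le\Theta$. Appendices A.2 and A.3 show that the units of $G$ satisfy the condition on $\Gamma_t$ in Lemma A.1, with $\kappa\le\kappa_{\mathrm X}$ and some $M=M(c,C)$. Enlarge $M$ so that $M\ge e^{16\Theta}\ge4e^\Theta$. Applied to the copy for $G$, the lemma gives
$$\mathbb E\sum\big(\ell_t(\theta_{t,G})-\ell_t(\theta^*)\big)\le\kappa_{\mathrm X}\log T_G+K(c,C)+\tfrac14e^{-\Theta}Q_G.$$
Adding (12) cancels $Q_G$. Since $\nu^{-1}=8e^4C^2\rho^4$, the theorem follows. ∎
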